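# Difference-in-Differences with Slowly Converging Learners: From $N^{-1/4}$ to $(T/N)^{1/4}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Chang (2018) proved that an orthogonal difference-in-differences (DID) estimator is $\sqrt N$-consistent and asymptotically normal when its machine learning (ML) first stages converge faster than $N^{-1/4}$. With two periods and black-box learners, the resulting product-rate condition is now known to be unimprovable. This paper shows that earlier periods relax it. In a panel with $T$ dates, first-stage errors of order $o((T/N)^{1/4})$ suffice, and the asymptotic variance is unchanged. The case $T=1$ is Chang's theorem for repeated outcomes. No sparsity, smoothness or factor structure is assumed. The conclusion holds for all but a vanishing fraction of treatment dates, and at the actual date if aggregate shocks are stationary or the learners' errors recur. A matching lower bound gives the minimax rate, including the effect of serial correlation. I also construct confidence intervals that are valid at almost all dates for learners that are consistent at any rate.

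## 1 Introduction

Parallel trends are often credible only among units with similar characteristics. Abadie (2005) identified the average treatment effect on the treated (ATT) under this conditional assumption. Chang (2018) made Abadie's score orthogonal and cross-fitted it as in Chernozhukov et al. (2018), so that the propensity score and the untreated trend can be estimated by ML methods. Write $\varepsilon_g$ and $\varepsilon_\ell$ for the two $L^2$ errors. Chang's Theorem 1 gives asymptotic normality when both are $o(N^{-1/4})$.

It is now standard that $\varepsilon_g\varepsilon_\ell=o(N^{-1/2})$ is enough. Jin and Syrgkanis (2024), in the framework of Balakrishnan, Kennedy and Wasserman (2023), proved that no estimator of the ATT has error of smaller order than $\varepsilon_g\varepsilon_\ell$ if only the two rates are known.

Existing ways around this bound use structure in the nuisance functions. Liu et al. (2017) use smoothness. Athey, Imbens and Wager (2018), Bradic, Wager and Zhu (2019) and Liu, Wang and Wang (2023) use sparsity, and need one of the two models to have $o(\sqrt N/\log p)$ nonzero coefficients. Gu et al. (2026) and Gu (2026) allow general function classes, but the stochastic error of one class must still be $O(N^{-1/4})$. Chernozhukov and Shi (2026) correct the bias inside a chosen working space.

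This paper leaves the nuisance functions unrestricted and uses the periods before treatment. Callaway and Sant'Anna (2021) use these periods to test parallel trends, and Chen, Sant'Anna and Xie (2025) use them to reduce variance. I use them to reduce the regularization bias. A placebo DID estimate at an earlier date has true value zero, so it measures the learners' bias at that date. The control units show how the learners' errors at different dates are related. Together, these predict the bias at the treatment date.

The first contribution is an estimator that subtracts this prediction. With $T$ dates and serially uncorrelated noise, it has the same normal limit as Chang's estimator under
$$
\varepsilon_g^2+\varepsilon_g\varepsilon_\ell=o\big(\sqrt{T/N}\big).
$$
For learners with the Lasso rate, this allows $s\log p=o(\sqrt{NT})$. The only extra computation is a ridge regression. The result rests on an inequality: the squared biases left after the correction, summed over all dates, obey a bound with no factor of $T$.

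The second contribution is a confidence interval that needs no rate condition. It widens the usual interval by an amount computed from the placebos. The added width is negligible when the condition above holds.

The third contribution is a lower bound. The minimax error, averaged over treatment dates, is of order
$$
N^{-1/2}+\varepsilon_g\min\Big\{\varepsilon_\ell,\ \frac{\varepsilon_\ell}{\sqrt T}+(NT)^{-1/4}+\sqrt{\rho/T}\Big\},
$$
where $\rho$ measures serial correlation.

The improvement has limits. It requires $T\to\infty$ and parallel trends before treatment, and for $T>1$ I assume sub-Gaussian noise. Without a condition linking the dates, it holds at almost all treatment dates rather than at each one. It does not apply to repeated cross sections. Theorem 3 shows that all of these restrictions except the tail condition and pre-treatment parallel trends are forced by the minimax rate.

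The closest methods come from the synthetic control literature. My coefficients resemble the time weights of Arkhangelsky et al. (2021) and the ridge augmentation of Ben-Michael, Feller and Rothstein (2021). Arkhangelsky and Hirshberg (2023) and Imbens and Viviano (2023) study balancing on past outcomes under latent confounding. Averaging over the treatment date and analyzing the estimator as an online regression is the idea of Chen (2023), who obtains regret bounds relative to the best fixed weights. Lemma 1 is a form of the ridge identity of Zhdanov and Kalnishkan (2013). Deleting the diagonal of a Gram matrix is familiar from spectral estimation (Cai et al., 2021). Placebo-based intervals appear in Chernozhukov, Wüthrich and Zhu (2021), and U-statistic estimates of ML bias in Liu, Mukherjee and Robins (2020). To my knowledge, the relaxed rate condition and its optimality are new.

**Plan of the paper.** Section 2 sets up the panel and recalls the existing estimator. Section 3 defines the new estimator and states its properties. Section 4 concludes. The appendix contains all proofs.

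## 2 The Conventional Orthogonal DID Estimator

There are $N$ i.i.d. units and periods $0,1,\dots,T$, with $1\le T\le N$. Each unit has covariates $X$, a group indicator $D\in\{0,1\}$ and untreated potential outcomes $Y^0(0),\dots,Y^0(T)$. Let $Z_s=Y^0(s)-Y^0(s-1)$.

A policy reaches the group $D=1$ at date $t$, without anticipation, and changes the outcome at that date by $\tau_t$. The researcher observes
$$
\Delta Y_s=Z_s\quad(s<t),\qquad \Delta Y_t=Z_t+D\tau_t .
$$
The ATT is $\theta_t=E[\tau_t\mid D=1]$. I keep the groups and the untreated outcomes fixed and let $t$ range over $\{1,\dots,T\}$. The law of the data and $T$ may depend on $N$. The constants $\kappa>0$ and $C<\infty$ do not.

**Assumption 2.1.** $E[Z_s\mid X,D]=\ell_s(X)$ for $s=1,\dots,T$.

**Assumption 2.2.** $g_0(X):=P(D=1\mid X)\in[\kappa,1-\kappa]$.

Define
$$
\xi_s=Z_s-\ell_s(X),\qquad \pi_0=P(D=1),\qquad \omega=\frac{D-g_0(X)}{1-g_0(X)} .
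$$
Given learners $\hat g$ and $\hat\ell_s$, let $\hat\omega$ be $\omega$ with $\hat g$ in place of $g_0$. Let $\hat\pi$ be the sample mean of $D$. Up to the estimate of $\pi_0$, Chang's estimator $\hat\theta_t$ is the cross-fitted mean of $\hat\omega(\Delta Y_t-\hat\ell_t(X))/\hat\pi$. Its influence function and variance are
$$
\varphi_t=\frac{\omega\xi_t+D(\tau_t-\theta_t)}{\pi_0},\qquad \Sigma_t=E\varphi_t^2 .
$$

Holding the learners fixed, put
$$
a=\frac{g_0-\hat g}{1-\hat g},\qquad b_s=\ell_s-\hat\ell_s,\qquad B_s=E[a(X)b_s(X)].
\tag{2.1}
$$
The bias of $\hat\theta_t$ is governed by $B_t$, which can be as large as $\varepsilon_g\varepsilon_\ell$ at every date. Notice that the same function $a$ appears in all the $B_s$.

## 3 The New DID Estimator

### 3.1 The Main Algorithm

Fix an integer $K\ge3$, a tolerance $\mu>0$ and a penalty $\lambda\ge2\mu$. For a matrix $G$, let $G_{[t]}$ be its leading $t\times t$ block. A subscript $<t$ selects the coordinates $1,\dots,t-1$.

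**Algorithm 1** (treatment date $t$)

1. Split the units into folds $I_1,\dots,I_K$ of size $n=N/K$, and set $I_{K+1}=I_1$. For each $k$, train $\hat g_k$ and $\hat\ell_{ks}$ outside $I_k\cup I_{k+1}$. The learner $\hat g_k$ uses $(X,D)$. The learner $\hat\ell_{ks}$ may also use control outcomes up to date $s$. Write $R_{is}=\Delta Y_{is}-\hat\ell_{ks}(X_i)$.

2. On $I_k$, compute $\hat B_{ks}=n^{-1}\sum_{i\in I_k}\hat\omega_iR_{is}$ for $s\le t$. For $s<t$ these are placebo estimates.

3. On $I_{k+1}$, compute the matrix $\hat G_k$ with zero diagonal and off-diagonal entries $n^{-1}\sum_{i\in I_{k+1}}(1-D_i)R_{is}R_{is'}$.

4. If $\hat G_{k,[t]}\succeq-\mu I$, set
$$\hat c_{kt}=(\hat G_{k,[t-1]}+\lambda I)^{-1}\hat G_{k,<t,t}.$$
Otherwise set $\hat c_{kt}=0$.

5. Report
$$
\tilde\theta_t=\frac1{K\hat\pi}\sum_{k=1}^K\big(\hat B_{kt}-\hat c_{kt}'\hat B_{k,<t}\big).
$$

Setting every $\hat c_{kt}$ to zero gives $\hat\theta_t$. For multilevel treatment, apply the algorithm to the untreated units and the units at the level of interest.

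The zero diagonal matters. An ordinary regression would keep the noise variances there, and they would act as a penalty of order one. The theory below uses a penalty close to $\sqrt{T/N}$.

### 3.2 Theoretical Properties

#### 3.2.1 A Bound on the Total Bias

**Lemma 1.** *Let $G$ be a symmetric $T\times T$ matrix with zero diagonal and $G\succeq-\mu I$, and let $\lambda\ge2\mu$. Define $c_t=(G_{[t-1]}+\lambda I)^{-1}G_{<t,t}$ and $v_t=(-c_t',1,0,\dots,0)'$. Let $V$ have rows $v_t'$. Then*
$$
\|c_t\|^2\le\frac{2\mu}{\lambda},\qquad v_t'(G+\lambda I)v_t\le\lambda,\qquad V'V\preceq\lambda(G+\lambda I)^{-1}\preceq2I .
$$

The corrected bias at date $t$ is $v_t'B$. When $G$ approximates the Gram matrix of $b_1,\dots,b_T$, the lemma and Bessel's inequality bound $\sum_t(v_t'B)^2$ by a multiple of $\lambda\varepsilon_g^2$. An error that has occurred before is predicted and removed. An error in a new direction cannot be predicted, but the single function $a$ cannot be strongly correlated with many new directions.

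#### 3.2.2 Asymptotic Distribution

Let $\|\cdot\|_{P,q}$ be the $L^q$ norm under the law of $X$. For vectors and matrices, $\|\cdot\|$ is the Euclidean or operator norm.

**Assumption 3.1** (Regularity Conditions). For sequences $\varepsilon_g,\varepsilon_\ell\le1$ and $\rho\le C$:

(a) $E\tau_t^4\le C$ and $\Sigma_t\ge\kappa$ for all $t$.

(b) The vector $\xi=(\xi_1,\dots,\xi_T)'$ satisfies $E[e^{v'\xi}\mid X,D]\le e^{C\|v\|^2}$ for all $v$. The off-diagonal part of $\Gamma=E[(1-D)\xi\xi']$ has norm at most $\rho$.

(c) With probability $1-o(1)$, in every fold, $\hat g\in[0,1-\kappa]$, $\|\hat g-g_0\|_{P,2}\le\varepsilon_g$, $\max_s\|b_s\|_{P,2}\le\varepsilon_\ell$ and $\max_s\|b_s\|_{P,4}\le C$.

Set
$$
\eta=\varepsilon_\ell^2+\rho+\sqrt{T/N}.
$$
A statement holds *at almost all dates* if there are sets $\mathcal T_N\subset\{1,\dots,T\}$ with $|\mathcal T_N|/T\to1$ such that it holds along every sequence $t\in\mathcal T_N$. Equivalently, it holds when the date is drawn uniformly and independently of the data.

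For a given date, define in each fold
$$
\delta_t^2=\min_{c}\Big\{\|b_t-c'b_{<t}\|_{P,2}^2+\lambda\|c\|^2\Big\}\ \le\ \|b_t\|_{P,2}^2 .
$$

**Theorem 1.** *Suppose Assumptions 2.1, 2.2 and 3.1 hold, $\varepsilon_g+\varepsilon_\ell\to0$, $\mu/\eta\to\infty$ and $\lambda/\mu\to\infty$.*

*(a) If $\lambda\varepsilon_g^2=o(T/N)$, then at almost all dates*
$$
\sqrt N\,(\tilde\theta_t-\theta_t)/\sqrt{\Sigma_t}\ \to\ N(0,1).
\tag{3.1}
$$
*Such a choice of $(\mu,\lambda)$ exists whenever*
$$
\varepsilon_g^2+\varepsilon_g\varepsilon_\ell+\varepsilon_g\sqrt\rho=o\big(\sqrt{T/N}\big).
\tag{3.2}
$$

*(b) Suppose in addition that, given $(X,D,\xi_{<s})$, each $\xi_s$ has mean zero and variance at most $C$. Suppose also that $|b_s|\le C$, $T\le N/\log^2N$, $\mu\to0$ and $\varepsilon_g^2=o(\lambda)$. Then (3.1) holds along every sequence of dates for which $\varepsilon_g\delta_t=o_P(N^{-1/2})$ in each fold.*

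When $T=1$ the correction is empty and $\rho=0$. Part (a) then gives Chang's Theorem 1 for repeated outcomes, and the proof needs neither sub-Gaussian tails nor the $L^4$ bound on $b_s$.

When $\rho=0$ and both errors are $o((T/N)^{1/4})$, one may take $\mu=L\sqrt{T/N}$ and $\lambda=L^2\sqrt{T/N}$ with $L\to\infty$ slowly. If $T$ is proportional to $N$, consistency of the learners is enough.

Part (b) concerns the actual date. Since $\delta_t\le\varepsilon_\ell$, Chang's rates give (3.1) at every date under the conditions of (b), so the correction does no first-order harm. If $b_t=c'b_{<t}$ with $\|c\|^2=O(1/T)$, the requirement on $\delta_t$ reduces to that of part (a). This happens, for example, at $t=T$ when the learners make the same error at every date.

*Serial correlation.* The first condition in Assumption 3.1(b) always gives $\rho=O(1)$. In that case (3.2) asks for $\varepsilon_g=o(\sqrt{T/N})$. Better rates follow by applying the algorithm separately to the dates in each residue class modulo $m$. If the errors in levels are serially uncorrelated, $m=2$ gives $\rho=0$. If the autocovariances decay geometrically, $m$ of order $\log N$ gives $\rho\le1/N$. In both cases $T/m$ replaces $T$.

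*Omitted controls.* The algorithm uses $X$ only through the learners. Some coordinates of $X$ may therefore be unobserved, and their effect is then counted in $\varepsilon_g$ and $\varepsilon_\ell$.

Stationarity is another way to reach the actual date. Suppose that aggregate shocks make the law of a unit random, and that the units are i.i.d. given these shocks. Let $\tilde\theta_T^{(h)}$ be the estimator at date $T$ computed from the last $h$ dates, with the same $(\mu,\lambda)$ for all $h$.

**Corollary 1.** *Suppose the conditions of Theorem 1(a) hold given the shocks, with nonrandom constants and uniform $o(1)$ terms. Suppose the sequence $\{(\ell_s,Z_{1s},\dots,Z_{Ns})\}_s$ is strictly stationary, jointly with $g_0$ and $(X_i,D_i)_{i\le N}$. Let $\hat\ell_s$ be computed from the date-$s$ data by a rule that does not depend on $s$. Then (3.1) holds at $t=T$ for the median of $\tilde\theta_T^{(1)},\dots,\tilde\theta_T^{(T)}$.*

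#### 3.2.3 Inference without a Rate Condition

Let $\hat\Sigma_t$ be the cross-fitted mean of $(\hat\omega R_t-D\hat\theta_t)^2/\hat\pi^2$. For $i\in I_k$ and $s<t$, put $u_{is}=\hat\omega_i(R_{is}-\hat c_{ks}'R_{i,<s})$. Define
$$
\hat x_{kt}=\Big(\frac{N}{Tn(n-1)}\sum_{i\ne j\in I_k}\ \sum_{s<t}u_{is}u_{js}\Big)_+,
\qquad
q_t=\frac{M}{K\hat\pi\sqrt N}\sum_{k=1}^K\sqrt{\hat x_{kt}}\,\log(e+\hat x_{kt}),
$$
where $M$ is a tuning sequence. The statistic $\hat x_{kt}$ estimates the squared bias accumulated at earlier dates. The interval is
$$
CI_t=\tilde\theta_t\pm\Big(z_{1-\alpha/2}\sqrt{\hat\Sigma_t/N}+q_t\Big).
$$

**Theorem 2.** *Suppose Assumptions 2.1, 2.2 and 3.1 hold, and $\varepsilon_g+\varepsilon_\ell\to0$ at any rate.*

*(a) $\hat\Sigma_t-\Sigma_t=o_P(1)$ along every sequence of dates.*

*(b) If $T/\log N\to\infty$, $\lambda/\mu\to\infty$ and $M\to\infty$, then $\liminf P(\theta_t\in CI_t)\ge1-\alpha$ at almost all dates.*

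*(c) If $\mu/\eta\to\infty$, then at every date*
$$
q_t=O_P\big(M\sqrt{y/N}\,\log(e+y)\big),\qquad y=\frac{N\lambda\varepsilon_g^2}{T}+T^{-1/2}+\varepsilon_\ell^2 .
$$

Under the conditions of Theorem 1(a) with $T\to\infty$, we have $y\to0$. For slowly growing $M$, the interval $CI_t$ then has the length of the usual interval to first order. If the learners are slower than expected, the interval becomes longer and keeps its coverage.

#### 3.2.4 Optimality

Let
$$
\mathcal R_N=N^{-1/2}+\varepsilon_g\min\Big\{\varepsilon_\ell,\ \frac{\varepsilon_\ell}{\sqrt T}+(NT)^{-1/4}+\sqrt{\rho/T}\Big\}.
$$
Let $\mathcal P$ be the set of laws, with $X$ fully observed, that satisfy Assumptions 2.1, 2.2 and 3.1 for the learners $\hat g\equiv1/2$ and $\hat\ell_s\equiv0$. Take $\kappa$ small and $C$ large.

**Theorem 3.**

*(a) Under Assumptions 2.1, 2.2 and 3.1, for each $\gamma>0$ there is a constant $C_\gamma$ such that either $\hat\theta_t$, or $\tilde\theta_t$ with $\mu$ a multiple of $\eta$ and $\lambda=2\mu$, has error above $C_\gamma\mathcal R_N$ with probability at most $\gamma+o(1)$, on average over $t$.*

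*(b) There is $c>0$ such that any estimators $\check\theta_t$ based on the data up to date $t$ satisfy*
$$
\sup_{P\in\mathcal P}\ \frac1T\sum_{t=1}^TP\big(|\check\theta_t-\theta_t|\ge c\,\mathcal R_N\big)\ge\frac13 .
$$

*(c) For every $T$, the bound in (b) holds with $\varepsilon_g\varepsilon_\ell$ in place of $\mathcal R_N$ in two cases. The first is when the average is replaced by one prespecified date. The second is repeated cross sections, where each unit is observed in one independently chosen period.*

Each term of (3.2) is therefore needed. If $\sqrt N\varepsilon_g\varepsilon_\ell\to\infty$, a $\sqrt N$ rate is possible if and only if the left side of (3.2) is $O(\sqrt{T/N})$. Part (c) shows that the gain comes from following the same units over time.

## 4 Conclusion

Pre-treatment periods change the accuracy required of ML first stages from $o(N^{-1/4})$ to $o((T/N)^{1/4})$, and this rate is optimal for black-box learners. They also give confidence intervals whose validity does not depend on the learners' rates. I have not studied finite-sample performance. A fully data-driven choice of $(\mu,\lambda)$ and an extension to heavy-tailed noise remain open.

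# APPENDIX

## PROOFS

Since $K$ is fixed, I treat one fold at a time and usually drop $k$. I condition on its training sample and work on the event in Assumption 3.1(c). Then $\hat\omega$ and $a$ are bounded, and $\|a\|_{P,2}\le C\varepsilon_g$. The value of $C$ may change between lines. All bounds are uniform over laws satisfying the assumptions.

### Proof of Lemma 1

By the definition of $c_t$, the first $t-1$ coordinates of $(G+\lambda I)v_t$ vanish. Hence $v_s'(G+\lambda I)v_t=0$ for $s<t$, and
$$
V(G+\lambda I)V'=\operatorname{diag}(d_1,\dots,d_T).
$$
Since $G_{tt}=0$,
$$
d_t=\lambda-c_t'(G_{[t-1]}+\lambda I)c_t\le\lambda .
$$
Also $d_t\ge(\lambda-\mu)(1+\|c_t\|^2)$. Therefore $\|c_t\|^2\le\mu/(\lambda-\mu)\le2\mu/\lambda$.

The matrix $V$ is unit lower triangular, so it is invertible. Thus
$$
(G+\lambda I)^{-1}=V'\operatorname{diag}(d_t^{-1})V\succeq V'V/\lambda .
$$
Finally, $G+\lambda I\succeq(\lambda/2)I$. ∎

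### Proof of Theorem 1

*Step 1: decomposition.* Control units are never treated. The learners and the $T\times T$ matrix $\hat G$ therefore do not depend on the treatment date. The dates that pass the check in step 4 of the algorithm form an initial segment.

Let $V$ have rows $v_t'=(-\hat c_t',1,0,\dots,0)$. It is block diagonal, with an identity block for the dates that fail the check. By Lemma 1, we always have
$$
\|V\|^2\le2,\qquad\|\hat c_t\|^2\le2\mu/\lambda .
\tag{A.1}
$$

Let $b=(b_1,\dots,b_T)'$ and $\psi=\hat\omega(\xi+b(X))$. Since $E[\hat\omega\mid X]=a$ and $E[\xi\mid X,D]=0$, we have $E\psi=B$. Define
$$
r=VB,\qquad e_t=\frac1n\sum_{i\in I_k}\big(v_t'\psi_i-\omega_i\xi_{it}\big)-r_t .
$$
Using $\hat\omega D=D$,
$$
\hat\pi(\tilde\theta_t-\theta_t)=\frac{\pi_0}N\sum_{i=1}^N\varphi_{it}+\Delta_t,
\qquad
\Delta_t=\frac1K\sum_{k=1}^K(r_{kt}+e_{kt}).
\tag{A.2}
$$
We have $E\varphi_t^4\le C$, $\Sigma_t\ge\kappa$ and $\hat\pi-\pi_0=o_P(1)$. By Lyapunov's theorem, (3.1) holds along any sequence of dates with $\Delta_t=o_P(N^{-1/2})$.

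*Step 2: sampling error.* Let $H=E[b(X)b(X)']$. Given the data outside $I_k$, the matrix $V$ is fixed and $e_t$ has mean zero. Write
$$
v_t'\psi-\omega\xi_t=(\hat\omega-\omega)\xi_t-\hat\omega\,\hat c_t'\xi_{<t}+\hat\omega\,v_t'b .
$$
We have $|\hat\omega-\omega|\le C|\hat g-g_0|$ and $E[\xi\xi'\mid X,D]\preceq CI$. Hence the conditional second moment satisfies
$$
nE[e_t^2]\le C\big(\varepsilon_g^2+\mu/\lambda+v_t'Hv_t\big).
\tag{A.3}
$$
By (A.1), $\sum_tv_t'Hv_t\le2\operatorname{tr}H\le2T\varepsilon_\ell^2$. Therefore
$$
\frac1T\sum_te_t^2=O_P\Big(\frac{\varepsilon_g^2+\varepsilon_\ell^2+\mu/\lambda}N\Big).
\tag{A.4}
$$

*Step 3: the Gram matrix.* Let $\mathbf b$ and $\boldsymbol\xi$ be the $n\times T$ matrices with rows $(1-D_i)b(X_i)'$ and $(1-D_i)\xi_i'$, for $i\in I_{k+1}$. Put $\hat H=\mathbf b'\mathbf b/n$ and $\hat W=\mathbf b'\boldsymbol\xi/n$. Then
$$
\hat G=\hat H+\hat W+\hat W'+\hat F,\qquad
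\hat F=\operatorname{offdiag}(\boldsymbol\xi'\boldsymbol\xi/n)-\operatorname{diag}(\hat H+2\hat W).
$$

Let $\Pi$ have at most $T$ orthonormal columns spanning the columns of $\mathbf b$. It is a function of the $(X_i,D_i)$. Given these, $x'\Pi'\boldsymbol\xi z$ is sub-Gaussian with a bounded constant for all unit vectors $x,z$. A union bound over $1/4$-nets, each of size at most $9^T$, gives $\|\Pi'\boldsymbol\xi\|=O_P(\sqrt T)$. Thus, simultaneously for all $v,z$,
$$
|v'\hat Wz|\le O_P\big(\sqrt{T/n}\big)\,\|\hat H^{1/2}v\|\,\|z\| .
\tag{A.5}
$$

For i.i.d. sub-Gaussian rows, with probability at least $1-2e^{-u}$,
$$
\|\boldsymbol\xi'\boldsymbol\xi/n-\Gamma\|\le C\Big(\sqrt{(T+u)/n}+(T+u)/n\Big)
$$
(Vershynin, 2018, Sections 4.6–4.7). Deleting the diagonal at most doubles the norm. So the first term of $\hat F$ has norm at most $\rho+O_P(\sqrt{T/n})$.

Each $\hat H_{ss}$ has mean at most $\varepsilon_\ell^2$ and variance at most $C/n$. Bounding the largest squared deviation by the sum of squared deviations gives
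$$
\max_s\hat H_{ss}\le\varepsilon_\ell^2+O_P\big(\sqrt{T/n}\big).
$$
By (A.5), $\max_s|\hat W_{ss}|\le\max_s\hat H_{ss}+O_P(T/n)$. Hence $\|\hat F\|=O_P(\eta)$.

Applying (A.5) once more gives $\hat G\succeq\hat H/2-O_P(\eta)I$. Consequently the event
$$
\mathcal E=\{\hat G\succeq\hat H/2-\mu I\}
$$
has probability tending to one if $\mu/\eta\to\infty$. Its probability is as close to one as desired if $\mu$ is a large multiple of $\eta$. On $\mathcal E$, all dates pass the check and
$$
\hat G+\lambda I\succeq(\hat H+\lambda I)/2 .
\tag{A.6}
$$

*Step 4: part (a).* Let $\mathbf a$ have entries $a(X_i)/(1-g_0(X_i))$ for $i\in I_{k+1}$, and put $B^\circ=\mathbf b'\mathbf a/n$. Then
$$
EB^\circ=B,\qquad E\|B^\circ-B\|^2\le CT\varepsilon_\ell^2/n .
$$
On $\mathcal E$, Lemma 1 and (A.6) give
$$
\|VB^\circ\|^2\le2\lambda\,B^{\circ\prime}(\hat H+\lambda I)^{-1}B^\circ\le2\lambda\|\mathbf a\|^2/n=O_P(\lambda\varepsilon_g^2).
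$$
The second inequality uses $\mathbf b(\mathbf b'\mathbf b+n\lambda I)^{-1}\mathbf b'\preceq I$. Together with (A.1), on $\mathcal E$,
$$
\|r\|^2=O_P\big(\lambda\varepsilon_g^2+T\varepsilon_\ell^2/N\big).
\tag{A.7}
$$
Combining this with (A.4), on the intersection of the events $\mathcal E$ over the folds,
$$
\frac1T\sum_t\Delta_t^2=O_P\Big(\frac{\lambda\varepsilon_g^2}T+\frac{\varepsilon_g^2+\varepsilon_\ell^2+\mu/\lambda}N\Big).
\tag{A.8}
$$

Under the conditions of (a), the right side is $o_P(1/N)$. By concavity of $x\mapsto\min(1,x)$,
$$
\gamma_N:=\frac1T\sum_tE\min(1,N\Delta_t^2)\to0 .
$$
Let $\mathcal T_N$ be the set of dates with $E\min(1,N\Delta_t^2)\le\sqrt{\gamma_N}$. Markov's inequality gives $|\mathcal T_N|/T\ge1-\sqrt{\gamma_N}$, and Step 1 gives (3.1) on $\mathcal T_N$.

Condition (3.2) is equivalent to $\eta\varepsilon_g^2=o(T/N)$. It therefore allows $\mu=L\eta$ and $\lambda=L^2\eta$ for some $L\to\infty$.

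*Step 5: part (b).* The matrix Chernoff bound (Tropp, 2012, Theorem 1.1) states the following. If $n$ i.i.d. positive semidefinite $T\times T$ matrices have mean $I$ and norm at most $L_0$, their average is $\succeq I/2$ with probability at least $1-Te^{-n/(8L_0)}$.

Apply it to $(1-D_i)b(X_i)b(X_i)'+\mu I$, normalized by its mean, with $L_0=1+CT/\mu$. Since $\mu/\eta\to\infty$ and $T\le N/\log^2N$, we have $n/(L_0\log N)\to\infty$. Also $E\hat H\succeq\kappa H$. Hence, with probability tending to one,
$$
H\preceq C(\hat H+\mu I).
\tag{A.9}
$$
Work on this event and on $\mathcal E$. Lemma 1 gives
$$
\tfrac12v_t'\hat Hv_t+(\lambda-\mu)\|v_t\|^2\le\lambda ,
$$
so $v_t'\hat Hv_t\le2\mu$. By (A.9), $v_t'Hv_t\le C\mu\to0$. Then (A.3) gives $e_t=o_P(N^{-1/2})$.

It remains to bound $r_t$. Let a subscript $-$ denote restriction to the dates before $t$. Put
$$
A=\hat G_-+\lambda I,\qquad w=A^{-1}B_-,
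$$
so that $r_t=B_t-w'\hat G_{<t,t}$. By (A.6) and (A.9),
$$
w'Aw=E[a\,w'b_-]\le C\varepsilon_g(w'H_-w)^{1/2}\le C\varepsilon_g(w'Aw)^{1/2}.
$$
It follows that
$$
\|\hat H_-^{1/2}w\|\le C\varepsilon_g,\qquad\|w\|\le C\varepsilon_g/\sqrt\lambda .
\tag{A.10}
$$

Let $c$ attain the minimum in $\delta_t$. Put $f=b_t-c'b_-$, $\mathbf f=\mathbf b_t-\mathbf b_-c$ and $\mathbf R=\mathbf b_-+\boldsymbol\xi_-$. Then
$$
\hat G_{<t,t}=\mathbf R'(\mathbf b_-c+\mathbf f+\boldsymbol\xi_t)/n,
\qquad
\mathbf R'\mathbf b_-/n=A-\lambda I-\hat W_--\hat F_- .
$$
Since $B_t=c'B_-+E[af]$, we obtain
$$
r_t=E[af]+w'(\lambda I+\hat W_-+\hat F_-)c-\frac{w'\mathbf R'\mathbf f}n-\frac{w'\mathbf R'\boldsymbol\xi_t}n .
$$

The first term is at most $C\varepsilon_g\|f\|_{P,2}$. By (A.5), (A.10), $\|\hat F\|=O_P(\lambda)$ and $T/n=O(\lambda)$, the second is $O_P(\varepsilon_g\sqrt\lambda\|c\|)$.

For the third, $\|\mathbf f\|=O_P(\sqrt n\|f\|_{P,2})$. Conditioning on the $(X_i,D_i)$ gives $\|\boldsymbol\xi_-'\mathbf f\|=O_P(\sqrt T\|\mathbf f\|)$. With (A.10), this term is $O_P(\varepsilon_g\|f\|_{P,2})$.

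For the fourth, $\mathbf Rw$ is a function of $(X_i,D_i,\xi_{i,<t})_{i\in I_{k+1}}$, where we set $w=0$ if $A$ is singular. Given these variables, the entries of $\boldsymbol\xi_t$ are independent and centered with bounded variances. The term is therefore $O_P(\|\mathbf Rw\|/n)$. Step 3 gives $\|\boldsymbol\xi\|=O_P(\sqrt n)$, so by (A.10) it is
$$
O_P\big(\varepsilon_g(1+\lambda^{-1/2})/\sqrt n\big)=o_P(N^{-1/2}).
$$
Altogether $r_t=O_P(\varepsilon_g\delta_t)+o_P(N^{-1/2})$, and Step 1 completes the proof. ∎

### Proof of Corollary 1

Let $\Delta_T^{(h)}$ be the remainder in (A.2) for $\tilde\theta_T^{(h)}$. It is a function of $g_0$, the $(X_i,D_i)$, and the untreated changes and trend functions at the last $h$ dates. By stationarity it has the same unconditional law as $\Delta_h$.

The bound on $\gamma_N$ in Step 4 is uniform, so it can be integrated over the shocks. Hence, for each $\delta>0$, the expected fraction of $h$ with $\sqrt N|\Delta_T^{(h)}|>\delta$ tends to zero. The median remainder is therefore $o_P(N^{-1/2})$. The linear term in (A.2) is the same for all $h$, and it is asymptotically normal given the shocks. ∎

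### Proof of Theorem 2

*Step 1: part (a).* Equations (A.2) and (A.3) with $\hat c_t=0$ show that $\hat\theta_t-\theta_t=o_P(1)$. We have
$$
\hat\omega R_t-D\hat\theta_t-\pi_0\varphi_t=(\hat\omega-\omega)\xi_t+\hat\omega b_t-D(\hat\theta_t-\theta_t),
$$
whose sample mean square is $o_P(1)$. Since $E\varphi_t^4\le C$, the sample mean of $\varphi_t^2$ is $\Sigma_t+o_P(1)$. This proves (a).

*Step 2: accuracy of $\hat x_t$.* Condition on the data outside $I_k$, and let
$$
x_t=\frac NT\sum_{s<t}r_s^2 .
$$
The vectors $(u_{is})_{s<t}$ are i.i.d. with mean $r_{<t}$. Their covariance matrix $\Omega$ is dominated by the leading block of $CV(I+H)V'$. Hence
$$
\|\Omega\|\le C(1+T\varepsilon_\ell^2),\qquad\|\Omega\|_F^2\le C(T+T^2\varepsilon_\ell^4).
$$
Before its positive part is taken, $\hat x_t$ is unbiased for $x_t$. With $\nu=T^{-1/2}+\varepsilon_\ell^2$, its variance is
$$
\frac{N^2}{T^2}\Big(\frac{4\,r_{<t}'\Omega r_{<t}}n+\frac{2\|\Omega\|_F^2}{n(n-1)}\Big)\le C(\nu x_t+\nu^2).
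\tag{A.11}
$$
Thus $\hat x_t=O_P(x_t+\nu)$. Together with (A.7), this proves (c).

*Step 3: part (b).* Fix $\delta,\delta'\in(0,1)$. Say that date $t$ fails if
$$
\sqrt N|r_t|>M\sqrt{\hat x_t}\log(e+\hat x_t)+\delta .
$$
The sequence $x_t$ is nondecreasing, with increments $Nr_t^2/T$. It is bounded by $CN$, because $\|r\|^2\le2\|B\|^2\le CT$.

A failure raises $x_t$ by at least $\delta^2/T$. So at most $1+T\delta'/\delta^2$ dates with $x_t<\delta'$ can fail.

If $x_t\ge\delta'$, then (A.11) and $\nu\to0$ give $\hat x_t\ge x_t/4$ with probability $1-o(1)$, uniformly in $t$. On that event a failure implies
$$
x_{t+1}-x_t\ge M^2x_t\log^2(e+x_t)/(CT).
$$
Among the dates with $x_t\in[2^j,2^{j+1})$, this inequality can hold at most
$$
1+\frac{CT}{M^2\log^2(e+2^j)}
$$
times. Summing over $\delta'/2\le2^j\le CN$ gives at most
$$
C\log(N/\delta')+CT\log(e/\delta')/M^2=o(T)
$$
dates. The expected fraction of failing dates is therefore at most $\delta'/\delta^2+o(1)$. Letting $\delta'\to0$ shows that it tends to zero for every $\delta$.

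By (A.4), $T^{-1}\sum_te_t^2=o_P(1/N)$. Hence
$$
\frac1T\sum_tE\min\big\{1,\ \sqrt N(|\Delta_t|/\hat\pi-q_t)_+\big\}\to0 .
$$
As in Step 4 of Theorem 1, it follows that $|\Delta_t|/\hat\pi\le q_t+o_P(N^{-1/2})$ at almost all dates. Equation (A.2), the central limit theorem for its linear term, and part (a) prove (b). ∎

### Proof of Theorem 3

*Step 1: part (a).* The quantity $\mathcal R_N$ has the same order as $N^{-1/2}+\varepsilon_g\min\{\varepsilon_\ell,\sqrt{\eta/T}\}$.

If $T\varepsilon_\ell^2\le\eta$, use $\hat\theta_t$. Then $|r_t|=|B_t|\le C\varepsilon_g\varepsilon_\ell$ and $e_t=O_P(N^{-1/2})$.

Otherwise use $\tilde\theta_t$, with $\mu$ a large multiple of $\eta$ and $\lambda=2\mu$. The events $\mathcal E$ then have probability as close to one as desired, and on them (A.8) gives
$$
\frac1T\sum_t\Delta_t^2=O_P\Big(\frac{\eta\varepsilon_g^2}T+\frac1N\Big).
$$
Markov's inequality over the dates, and Chebyshev's inequality for the linear term in (A.2), prove (a).

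*Step 2: a latent model.* Let $\varepsilon=\varepsilon_g/2$. Take a variable $U$ with law $Q$, a function $h$ with $|h|\le1$ and $E_Qh=0$, and functions $w_s(U)$ with mean zero and variance one under $Q$.

Let $P(D=1)=1/2$. The law of $U$ is $Q$ for controls and $(1+\varepsilon h)\,dQ$ for treated units. For a sign vector $f\in\{-1,1\}^T$, set
$$
Y^0(0)=0,\qquad Z_s=\sigma f_sw_s(U)+\xi_s,\qquad\tau_t=\tilde\xi_t-Z_t .
$$
Here $\xi$ is centered Gaussian and independent of $(U,D)$, and the $\tilde\xi_t$ are further independent standard normals. At the treatment date, treated units show only the noise $\tilde\xi_t$. The ATT is
$$
\theta_t=-f_t\vartheta,\qquad\vartheta=\sigma\varepsilon E_Q[hw_t].
$$

For now $U$ is unobserved. I give three designs in which flipping $f_t$ changes the law of the sample up to date $t$ by at most $1/4$ in total variation. Below, $c_0$ is a small constant.

*(i) New errors at each date.* Let $U=(w_1,\dots,w_T)$ be independent uniform signs. Take $h=\operatorname{sign}(\sum_sw_s)$, $\xi\sim N(0,I)$ and $\sigma=\varepsilon_\ell/2$.

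Among controls, $w_t$ is symmetric and independent of the other coordinates. So the law of the data up to date $t$ does not depend on $f_t$. By symmetry and Khintchine's inequality,
$$
E_Q[hw_t]=\frac1TE\Big|\sum_sw_s\Big|\ge(3T)^{-1/2}.
$$
Thus $\vartheta$ is at least a constant times $\varepsilon_g\varepsilon_\ell/\sqrt T$.

*(ii) A weak recurring error.* Let $U$ be a uniform sign and $w_s=h=U$. Take $\xi\sim N(0,I)$ and $\sigma=c_0\min\{\varepsilon_\ell,(NT)^{-1/4}\}$.

For a control unit, the conditional mean of $U$ given $Z_{<t}$ is $m=\tanh(\sigma\sum_{s<t}f_sZ_s)$. The conditional density of $Z_t$ is
$$
p_0(z)\{1+f_tm\tanh(\sigma z)\},
$$
where $p_0$ is the equal mixture of $N(\sigma,1)$ and $N(-\sigma,1)$. We have
$$
Em^2\le\min\{1,\ \sigma^2T(1+\sigma^2T)\}\le2\sigma^2T,
\qquad
\int p_0(z)\tanh^2(\sigma z)\,dz\le2\sigma^2 .
$$
Consider the reference law in which $Z_t$ is drawn from $p_0$ for controls. It does not depend on $f_t$. The $\chi^2$ divergence of one observation from it is at most $4\sigma^4T\le4c_0^4/N$. For small $c_0$, the two sample laws are within $1/4$ of each other. Here $\vartheta=\sigma\varepsilon$.

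*(iii) An error hidden by serial correlation.* Let $U\sim N(0,1)$, $w_s=U$ and $h=\operatorname{sign}U$. Take $\sigma=c_0\min\{\varepsilon_\ell,\sqrt{\rho/T}\}$ and $\xi\sim N(0,I-\sigma^2ff')$.

For small $c_0$ this covariance is at least $I/2$. Its off-diagonal part has norm at most $\sigma^2T\le\rho$. Controls have $Z\sim N(0,I)$ for every $f$. For treated units, the law of $Z_{<t}$ involves only $f_{<t}$. So the data up to date $t$ carry no information on $f_t$. Here $\vartheta=\sigma\varepsilon\sqrt{2/\pi}$.

A fourth design gives the parametric term. Take $g_0=1/2$, $\ell_s=0$, $\xi\sim N(0,I)$ and $\tau_t=-c_0f_t/\sqrt N$. Flipping $f_t$ has Kullback–Leibler divergence $c_0^2$, and $\vartheta=c_0/\sqrt N$.

The largest of the four values of $\vartheta$ is at least a constant times $\mathcal R_N$.

*Step 3: observed covariates.* I make $U$ a function of an observed covariate by the random-cell device of Robins and Ritov (1997). Draw $U_1,\dots,U_J$ independently from $Q$. Let $X$ take values in $\{1,\dots,J\}$, with
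$$
P(X=j,D=0)=\frac1{JS},\qquad P(X=j,D=1)=\frac{1+\varepsilon h(U_j)}{JS},
$$
where $S=2+\varepsilon J^{-1}\sum_jh(U_j)$. Generate the outcomes as in Step 2 with $U=U_X$.

Parallel trends hold given $X$, and $g_0=(1+\varepsilon h)/(2+\varepsilon h)$ lies in $[1/3,3/5]$ and within $\varepsilon_g$ of $1/2$. Let $J\to\infty$ with $N$ and $T$ fixed. By the law of large numbers, the law belongs to $\mathcal P$ with probability tending to one, and $\theta_t\to-f_t\vartheta$ in probability.

The density of the sample is $(2/S)^N$ times a product whose $i$th factor involves only $U_{X_i}$. The prefactor is bounded and tends to one in probability. The $X_i$ are distinct with probability tending to one. Averaging over $U_1,\dots,U_J$ therefore gives, up to $o(1)$ in total variation, the latent model of Step 2 together with independent uniform labels $X_i$.

Now draw $f$ uniformly. An estimate within $\vartheta/2$ of $\theta_t$ determines $f_t$, except on an event of vanishing probability. Any test of $f_t$ errs with probability at least $(1-1/4)/2-o(1)$, even if it is given the other signs. Averaging over $t$ and taking $J$ large, some law in $\mathcal P$ has average error probability at least $1/3$. This proves (b).

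*Step 4: part (c).* For one prespecified date $t$, let $U$ be a uniform sign and $h=U$. Take $\ell_t=f_t\varepsilon_\ell U/2$ and $\ell_s=0$ for $s\ne t$, with $\xi\sim N(0,I)$ and $\tau_t$ as in Step 2. The law of the data does not depend on $f_t$, and $\vartheta=\varepsilon_g\varepsilon_\ell/4$.

For repeated cross sections, use the same $U$ and $h$. With $f_0=1$ and $\xi\sim N(0,I)$, set
$$
Y^0(s)=\tfrac12\varepsilon_\ell f_sU+\sum_{j\le s}\xi_j,\qquad\tau_t=-\tfrac12\varepsilon_\ell f_tU .
$$
Then $|\ell_s|\le\varepsilon_\ell$ and $\theta_t=-f_t\varepsilon_g\varepsilon_\ell/4$. The law of a control outcome in a single period does not depend on $f$. Treated outcomes before date $t$ involve only earlier signs, and treated outcomes at date $t$ contain only noise. So the law of the data again does not depend on $f_t$.

Step 3 applies to both constructions and proves (c). ∎
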